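# Critical dimension of $f$-divergence homogeneity tests under semiparametric density-ratio models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an exponential density-ratio model, an $f$-divergence test of homogeneity is specified by three choices: the function $f$, its decomposition, and the weight of the moment matching estimator. We determine how many parameters the best choice allows. Consider $n$ observations and $d$ parameters, with all leverages of order at most $d/n$. We construct tests whose chi-square calibration is valid for $d=o(n^{6/7})$ when the two sample sizes are equal, and for $d=o(n^{4/5})$ otherwise. We prove that neither exponent can be improved, even with arbitrary nonrandom critical values. For the minimum-variance estimator of Kanamori, Suzuki and Sugiyama the exact exponent is $2/3$, unless the sample sizes are equal and $f^{(4)}(1)+4f'''(1)+3f''(1)=0$, in which case it is $4/5$.

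## 1 Introduction

This paper concerns the two-sample homogeneity test under density-ratio models with many parameters. For densities $p_{\rm n}$ and $p_{\rm d}$ with ratio $r=p_{\rm n}/p_{\rm d}$, the $f$-divergence is
$$D_f=\int p_{\rm d}(x)f(r(x))\,dx .$$
It vanishes exactly under $H_0:p_{\rm n}=p_{\rm d}$, so an estimate of $r$ yields a test statistic.

Qin [15] has studied moment matching estimators of $r$ and identified the one with the least variance. Keziou and Leoni-Aubin [8] have built a homogeneity test on the conjugate representation of $D_f$. Kanamori, Suzuki and Sugiyama [7] have considered every decomposition $f(r)=f_{\rm d}(r)+rf_{\rm n}(r)$, combined with every moment matching estimator. They found a minimum-variance member of this family and derived its chi-square limit under $H_0$. Their theory does not distinguish between divergences, although their simulations do, and they left the choice of $f$ open. For multinomial data, Cressie and Read [3] have approached such a choice by matching higher-order null moments. We use that idea as well.

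We compare tests by the number $d$ of parameters that they tolerate. Portnoy [14] has proved Wilks' theorem in exponential families for $d=o(n^{2/3})$. He et al. [6] have shown that, for the likelihood ratio test of a Gaussian mean, the exact exponent is $2/3$ before Bartlett correction and $4/5$ after it. In logistic regression with Gaussian covariates, Sur, Chen and Candès [16] have shown that the chi-square limit fails for $d\asymp n$. The closest result to ours is due to Chardon, Pathak and Zhivotovskiy [1, Proposition 4.2]. At the global null of that Gaussian model, the chi-square approximation of the likelihood ratio holds if and only if $d=o(n^{2/3})$. Naumov et al. [12] have quantified this criterion and adjusted the critical values by a fourth-order expansion.

Those sharp thresholds concern the likelihood ratio under Gaussian laws. Here the null distribution is unknown and is restricted only through its leverages. We optimize over $f$, its decomposition, and all estimating functions of the form $w(r)\nabla\log r$. The exact exponents are as follows.

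| Test | Equal sample sizes | Unequal sample sizes |
|---|---|---|
| Test of [7] with mutual information or a power divergence | $2/3$ | $2/3$ |
| Test of [7] with the best $f$ | $4/5$ | $2/3$ |
| Best $f$, decomposition and weight | $\mathbf{6/7}$ | $\mathbf{4/5}$ |

Both entries in the last row are attained with $w(r)=\log r/(r-1)$.

Section 2 defines the tests and the notation. Section 3 expands the statistic to all orders. The main results are the lower bound in Section 4 and the matching constructions in Section 5. Section 6 concludes, and the probabilistic estimates are proved in the Appendices.

## 2 Estimation of density ratio and $f$-divergence

We observe independent i.i.d. samples of sizes $m_{\rm n}$ and $m_{\rm d}$ from $p_{\rm n}$ and $p_{\rm d}$. Put $n=m_{\rm n}+m_{\rm d}$, $\rho=m_{\rm n}/m_{\rm d}$ and $m=m_{\rm n}m_{\rm d}/n$. The model is
$$r(x;\theta)=\exp\{\theta^T\phi(x)\},\qquad \theta\in\mathbb R^d,\quad \phi_1\equiv1 .$$
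With $\eta(x;\theta)=w(r(x;\theta))\phi(x)$, the estimator $\widehat\theta$ solves
$$\frac1{m_{\rm d}}\sum_i r(x_i^{(\rm d)};\theta)\eta(x_i^{(\rm d)};\theta)=\frac1{m_{\rm n}}\sum_j\eta(x_j^{(\rm n)};\theta).\tag{1}$$
If there are several roots, we take one that minimizes the largest value of $|\log r|$ on the data. Writing $\widehat r=r(\cdot\,;\widehat\theta)$, the test statistic is
$$T=\frac{2m}{f''(1)}\widehat D_f,\qquad 
\widehat D_f=\frac1{m_{\rm d}}\sum_i f_{\rm d}(\widehat r(x_i^{(\rm d)}))+\frac1{m_{\rm n}}\sum_j f_{\rm n}(\widehat r(x_j^{(\rm n)})).$$
We call $(f_{\rm d},f_{\rm n},w)$ a *procedure*. The test proposed in [7] corresponds to
$$f_{\rm d}=\frac{f}{1+\rho r},\qquad f_{\rm n}=\frac{\rho f}{1+\rho r},\qquad w=\frac{1+\rho}{1+\rho r}.\tag{2}$$

Let $x_1,\dots,x_n$ be the pooled sample in random order. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $\phi(x_i)^T$. The leverages are $h_i=H_{ii}$, and $\mathbf h=(h_i)$.

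**Assumption 1.**

(a) The ratio $\rho$ and the smooth functions $f_{\rm d},f_{\rm n},w$ do not depend on $n$, and $w(1)=1$. The function $f=f_{\rm d}+rf_{\rm n}$ is strictly convex, with $f(1)=f'(1)=0<f''(1)$.

(b) $d\to\infty$, and $d\le n^{1-\varepsilon}$ for some $\varepsilon>0$.

(c) $H_0$ holds. For some constant $K$, with probability tending to one, $H$ has rank $d$ and $\max_ih_i\le h:=Kd/n$.

The features and the null distribution may change with $n$. Assumption 1 is in force throughout.

**Remark 1.** By the matrix Chernoff inequality [17], the condition on $H$ holds whenever $\phi^T\mathrm E[\phi\phi^T]^{-1}\phi\le Cd$ almost surely. The features need not be independent or symmetric.

We say that a procedure is *calibrated below* $\zeta$ if, whenever Assumption 1 holds and $d=o(n^\zeta)$,
$$\sup_t|\Pr(T\le t)-\Pr(\chi^2_{d-1}\le t)|\to0 .$$
We say that it *breaks down at* $\zeta$ if the following holds for every $\delta>0$ and every sequence $d$ satisfying (b) and $\liminf d/n^\zeta>0$. There are a model, two null distributions $\mathsf P,\mathsf P'$ satisfying (c) for that model, and numbers $t_n$ such that, for large $n$,
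$$\mathsf P(T>t_n)\le\delta,\qquad \mathsf P'(T>t_n)\ge1-\delta .$$
Every nonrandom critical value then has size at most $\delta$ under $\mathsf P$ or at least $1-\delta$ under $\mathsf P'$. If both properties hold, $\zeta$ is the *critical exponent* of the procedure.

We now put the procedures in a normal form. Products and functions of vectors are taken coordinatewise. Let $\xi_i=\rho^{-1/2}$ for a numerator observation and $\xi_i=-\rho^{1/2}$ for a denominator observation. Put
$$u=H\xi,\qquad \gamma=\rho^{-1/2}-\rho^{1/2},\qquad\kappa=\gamma^2-2 .$$
In the variable $s=\sqrt\rho\,(1+\rho)^{-1}\log r$, define
$$\mu(s)=\sqrt\rho\,\frac{r-1}{1+\rho r},\qquad A(s)=\frac{1+\rho r}{1+\rho}\,w(r),\qquad \psi(\xi,s)=\{\xi-\mu(s)\}A(s).$$
At the two values of $\xi$, the function $\psi$ equals $\rho^{-1/2}w(r)$ and $-\rho^{1/2}rw(r)$. Hence (1) says that the fitted vector $s\in\operatorname{ran}H$ satisfies $H\psi(\xi,s)=0$.

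Since $\mu'=1+\gamma\mu-\mu^2$, we have $\mu=s+\gamma s^2/2+\kappa s^3/6+\cdots$. Write $\psi=\xi-s+N(\xi,s)$. Then the estimating equation and the Taylor series of $N$ are
$$s=u+HN(\xi,s),\qquad N\sim\sum_{j\ge1}a_j\xi s^j+\sum_{j\ge2}b_js^j,\tag{3}$$
where the $a_j$ are the Taylor coefficients of $A$, and
$$b_2=-a_1-\gamma/2,\qquad b_3=-a_2-\gamma a_1/2-\kappa/6.\tag{4}$$

Direct substitution gives $T=\sum_i[g(s_i)+\{\xi_i-\mu(s_i)\}B(s_i)]$, with
$$g(s)=\frac{2\rho f(r)}{(1+\rho)(1+\rho r)f''(1)}=s^2+O(s^3),\qquad B(s)=\frac{2\sqrt\rho\,\{f_{\rm n}(r)-\rho f_{\rm d}(r)\}}{(1+\rho)^2f''(1)} .$$
Both $\mathbf 1$ and $s$ lie in $\operatorname{ran}H$. We may therefore add multiples of $\psi$ and $s\psi$ to the summand without changing $T$. Choosing them so that $B$ becomes $s+O(s^2)$, we obtain
$$T=\sum_iG(\xi_i,s_i),\qquad G\sim\xi s+\sum_{j\ge2}p_j\xi s^j+\sum_{j\ge3}q_js^j.\tag{5}$$
Finally, $\xi^Ts=u^Ts=\|u\|^2+u^TN(\xi,s)$ by (3), so
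$$T=\|u\|^2+\sum_iF(\xi_i,u_i,s_i),\qquad F(\xi,x,y)=xN(\xi,y)+G(\xi,y)-\xi y.\tag{6}$$

## 3 Expansion of the $f$-divergence estimator

Let $\mathbb P_0$ and $\mathbb E_0$ refer to independent centered labels $\xi_i$ with the two values above. Their second, third and fourth cumulants are $1,\gamma,\kappa$. Given the pooled sample, the true law of $\xi$ is $\mathbb P_0$ conditioned on $\sum_i\xi_i=0$.

Equation (3) has a unique formal solution $s=\sum_{k\ge1}s^{(k)}$, where $s^{(k)}$ is homogeneous of degree $k$ in $\xi$. Substitution in (5) gives a formal series $T=\|u\|^2+\sum_{k\ge3}T^{(k)}$.

The terms of $T^{(k)}$ are indexed by ordered rooted trees. Each vertex carries a summation index, and each edge carries a factor $H_{ij}$. Exactly $k$ vertices are *marked* and carry a factor $\xi_i$. A non-root vertex with $j$ children has coefficient $a_j$ if marked and $b_j$ otherwise. For the root, the coefficients are $p_j$ and $q_j$. Here $a_0=p_1=1$, and the other coefficients absent from (3) and (5) are zero.

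By the moment-cumulant formula, the expectation of a tree is a sum over partitions of its marks with no singleton class. Merging the vertices in each class gives a connected multigraph with cycle rank
$$L=|E|-|V|+1=k-\#\{\text{classes}\}\ge k/2 .$$
When $L\ge2$, vertices of degree two can be suppressed because $H^2=H$. The result is a *diagram*: a connected multigraph, loops allowed, with all degrees at least three. Thus, formally,
$$\sum_{k\ge3}\mathbb E_0T^{(k)}=\sum_\Gamma c_\Gamma\,\Gamma(H),\qquad \Gamma(H)=\sum_{(i_v)}\ \prod_{vv'\in E(\Gamma)}H_{i_vi_{v'}} .$$
Each $c_\Gamma$ is a finite sum that depends only on the procedure and on $\rho$.

Merging increases the degree of a marked vertex. Hence diagrams with all degrees at most four involve only
$$a_1,\ a_2,\ b_2,\ b_3,\ p_2,\ p_3,\ q_3,\ q_4.\tag{7}$$

**Theorem 1.**

(i) $(\|u\|^2-d)/\sqrt{2d}$ converges in law to $N(0,1)$.

(ii) If $d=o(n^{2/3})$, then $T=\|u\|^2+o_p(\sqrt d)$ for every procedure.

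(iii) Suppose that either (I) $\max_i\sum_j|H_{ij}|\le C$ with probability tending to one, or (II) $\rho=1$ and $A$ is even. Then, for each fixed $L\ge2$,
$$T=\|u\|^2+\sum_{L(\Gamma)\le L}c_\Gamma\Gamma(H)+O_p(d^{L+1}/n^{L})+o_p(\sqrt d).$$

The proof is in Appendix 1. The next theorem, proved in Appendix 2, shows that a single nonzero coefficient limits the dimension.

**Theorem 2.** If $c_\Gamma\ne0$ for some diagram with $L(\Gamma)\le L$, then the procedure breaks down at $(2L-2)/(2L-1)$.

## 4 Limit of improvement

We show that the coefficients cannot all be cancelled. The diagrams of cycle rank two are
$$\Gamma_1=\sum_ih_i^2,\qquad\Gamma_2=\sum_{i,j}h_iH_{ij}h_j,\qquad\Gamma_3=\sum_{i,j}H_{ij}^3 .$$
These sums are familiar from the Bartlett factor of Cordeiro [2]. We also need five diagrams of rank three:
$$\Gamma_4=\sum_i h_i^3,\quad\Gamma_5=\sum_{i,j} h_iH_{ij}^2h_j,\quad\Gamma_6=\sum_{i,j} H_{ij}^4,\quad\Gamma_7=\sum_i(H\mathbf h)_i^3,\quad\Gamma_8=\sum_i h_i(H\mathbf h)_i^2 .$$
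Write $c_j$ for the coefficient of $\Gamma_j$.

**Lemma 3.** Put $e=2p_2+3q_3-a_1-\gamma$.

(a) For every procedure,
$$\begin{aligned}
c_1&=\gamma(a_1+p_2)+a_1(a_1+2p_2)+3(a_2+b_3+p_3+q_4),\\
c_2&=-\gamma e/2,\\
c_3&=\gamma(b_2+q_3)-a_1(a_1+2p_2)-\gamma e .
\end{aligned}$$

(b) If $\rho=1$ and $a_1=c_1=0$, then
$$c_5=(a_2+1)(3q_4-2a_2),\qquad c_6=-2a_2(2a_2-3q_4-1)-\tfrac23 .$$

(c) If $\rho\neq1$ and $c_2=0$, then
$$c_7=-\tfrac18\gamma^3q_3,\qquad c_8=\tfrac14\gamma^2(a_2+2a_1p_2+3p_3+3b_3+6q_4).$$

*Proof.* Partitions into pairs contribute the expectation under a standard Gaussian $\xi$. Under that law, $\omega=\xi-u$ is independent of $u$ and has covariance $I-H$.

(a) We have $s^{(2)}=H(a_1\omega u-\gamma u^2/2)$. By (6),
$$\begin{aligned}
T^{(3)}&=\mathbf 1^T\{(a_1+p_2)\xi u^2+(b_2+q_3)u^3\},\\
T^{(4)}&=\{(a_1+2p_2)\omega u+eu^2\}^Ts^{(2)}+\mathbf 1^T\{(a_2+p_3)\xi u^3+(b_3+q_4)u^4\}.
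\end{aligned}$$
The first line has mean $\gamma(a_1+p_2)\Gamma_1+\gamma(b_2+q_3)\Gamma_3$. In the second, only pairings have rank two. The Gaussian means of $\|H(\omega u)\|^2$ and $\|Hu^2\|^2$ are $\Gamma_1-\Gamma_3$ and $\Gamma_2+2\Gamma_3$. Each of the two quartic sums has Gaussian mean $3\Gamma_1$. This gives (a).

(b) Keep only the coefficients (7). Now $\gamma=b_2=0$, and trees containing $p_2$ or $q_3$ have an odd number of marks and contribute nothing. Put $P_1=2a_2+3p_3$ and $P_2=P_1+3b_3+4q_4$. Since $a_2+b_3=1/3$, (6) gives
$$T^{(6)}=(P_1\omega u^2+P_2u^3)^TH(a_2\omega u^2+u^3/3).$$
Its Gaussian mean is
$$a_2P_1(3\Gamma_4-\Gamma_5-2\Gamma_6)+P_2(3\Gamma_5+2\Gamma_6).$$
The fourth cumulant in $T^{(4)}$ adds $-2(a_2+p_3)\Gamma_4-2(b_3+q_4)\Gamma_6$. The condition $c_1=0$ means $p_3=-1/3-q_4$. Hence $P_1=2a_2-3q_4-1$ and $P_2=q_4-a_2$, which gives (b).

(c) Each of $\Gamma_7,\Gamma_8$ consists of a center joined by bridges to lobes with one cycle each. A merged vertex lies on a cycle. So a bridge of the diagram is a single edge of the tree, and no class crosses it. The sum over trees and partitions therefore factorizes at the bridges.

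A lobe that does not contain the root contributes the vector $\mathbb E_0s^{(2)}=-\frac\gamma2H\mathbf h$. A lobe that contains the root contributes a constant multiple of $H\mathbf h$, with the same constant in every diagram. Since $c_2$ is $-\gamma/2$ times this constant, the constant is zero. Thus only trees rooted in the center remain.

For $\Gamma_7$, the center is an unmarked root with coefficient $q_3$. For $\Gamma_8$, it comes from a path joining two paired marks, and there are three cases.

- Both lobes are attached at marks. The path is then one edge, and the total coefficient is $3p_3+2p_2a_1+a_2$.
- Both are attached at an unmarked root, which gives $\binom42q_4$.
- Both are attached at an unmarked non-root vertex, which gives $3b_3$. ∎

The remaining constraints come from projections of rank one. Let $H=yy^T$ with $\|y\|=1$, and put $M_j=\sum_iy_i^j$ and $z_j=\sum_iy_i^j\xi_i$. Then $\Gamma(H)=\prod_vM_{\deg v}$. So the coefficient of $M_3^jM_4^k$ in the formal mean of $T$ is the sum of $c_\Gamma$ over diagrams with $j$ vertices of degree three, $k$ of degree four, and no others. These diagrams have rank $1+j/2+k$.

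**Lemma 4.** For monomials in $M_3$ and $M_4$, the coefficients of $\mathbb E_0T$ equal those of $\mathcal D\,\mathbb E_0\Phi$, where
$$\Phi=\sum_{i,j,k,l\ge0}\frac{(i+2j+2k+3l)!}{i!\,j!\,k!\,l!\,(2+j+k+2l)!}(a_1z_2)^i(b_2M_3)^j(a_2z_3)^k(b_3M_4)^l\,z_1^{2+j+k+2l},$$
$$\mathcal D=2+2p_2\partial_{a_1}+(b_2+3q_3)\partial_{b_2}+(a_2+3p_3)\partial_{a_2}+(2b_3+4q_4)\partial_{b_3}.$$
In the derivatives, $a_1,b_2,a_2,b_3$ are independent variables and $\gamma,\kappa$ are fixed. The only joint cumulants needed are the following.

| Variables | $z_1,z_1$ | $z_1,z_2$ | $z_1,z_3$ | $z_2,z_2$ | $z_1,z_1,z_1$ | $z_1,z_1,z_2$ | $z_1,z_1,z_1,z_1$ |
|---|---|---|---|---|---|---|---|
| Cumulant | $1$ | $M_3$ | $M_4$ | $M_4$ | $\gamma M_3$ | $\gamma M_4$ | $\kappa M_4$ |

*Proof.* Keep only the coefficients (7) and write $s=ty$. Then (3) and (5) become
$$t=z_1+\varphi(t),\qquad\varphi(t)=a_1z_2t+(b_2M_3+a_2z_3)t^2+b_3M_4t^3,$$
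$$T=z_1t+p_2z_2t^2+(q_3M_3+p_3z_3)t^3+q_4M_4t^4 .$$
Let $\Phi$ be the stationary value of $z_1t-t^2/2+\int_0^t\varphi$, so that $\partial_{z_1}\Phi=t$. Integrating Lagrange's formula $t=z_1+\sum_{k\ge1}\partial_{z_1}^{k-1}\varphi(z_1)^k/k!$ gives the stated series. By stationarity,
$$T=(z_1\partial_{z_1}+2p_2\partial_{a_1}+3q_3\partial_{b_2}+3p_3\partial_{a_2}+4q_4\partial_{b_3})\Phi .$$
The operator $z_1\partial_{z_1}$ multiplies a term of $\Phi$ by $2+j+k+2l$, so $T=\mathcal D\Phi$. Every nonzero cumulant outside the table contains some $M_j$ with $j\ge5$. ∎

**Theorem 5.** If $\rho\ne1$, every procedure breaks down at $4/5$. If $\rho=1$, every procedure breaks down at $6/7$.

*Proof.* By Theorem 2, it suffices to find a nonzero coefficient of rank at most three when $\rho\ne1$, and of rank at most four when $\rho=1$. Suppose there is none. Write $a=a_1$, and let $[\,\cdot\,]$ denote the coefficient of a monomial in $\mathbb E_0\Phi$.

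*Case 1: $\rho\ne1$.* From $c_2=c_7=0$ we get $e=q_3=0$. Then $c_3=-2(a+\gamma/2)^2$, so
$$\gamma=-2a\ne0,\qquad b_2=0,\qquad 2p_2=-a .$$
Put $X=a_2+3p_3+3b_3-a^2$. The equations $c_1=c_8=0$ become
$$X+2a_2+3q_4=0,\qquad X+6q_4=0.\tag{8}$$
The term in $\partial_{b_2}$ drops out of $\mathcal D$, so we may set $b_2=0$ in Lemma 4. This gives
$$\begin{aligned}
[M_3^2M_4]&=6a^4+12a^2a_2+(30a^2+4\gamma a)b_3,\\
[M_4^2]&=\tfrac32(a^4+\gamma a^3)+(6a^2+3\gamma a)a_2+\tfrac14(30a^2+24\gamma a+\kappa)b_3\\
&\quad+6a_2^2+15a_2b_3+\tfrac{15}2b_3^2 .
\end{aligned}$$
We find $\mathcal D[M_3^2M_4]=a^2(12X+88q_4)$. Its vanishing, together with (8), forces $X=q_4=a_2=0$. By (4), $b_3=(1+a^2)/3$, and then $p_3=-1/3$. Since $\kappa=4a^2-2$,
$$\mathcal D[M_4^2]=b_3\{\kappa-21a^2+45(b_3+p_3)\}=-\tfrac23(1+a^2)^2\ne0 .$$
This is a contradiction.

*Case 2: $\rho=1$ and $a\ne0$.* Here $c_3=0$ gives $2p_2=-a$. With $b=b_2$, Lemma 4 yields
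$$\begin{aligned}
[M_3^4]&=35b^4+105ab^3+90a^2b^2+20a^3b,\\
[M_3^6]&=\tfrac{3465}2b^6+6930ab^5+9450a^2b^4+5040a^3b^3+840a^4b^2 .
\end{aligned}$$
Apply $\mathcal D$ and then use $b=-a$ from (4). The results are $-30a^4+45a^3q_3$ and $-315a^5q_3$, which cannot both vanish.

*Case 3: $\rho=1$ and $a=0$.* By Lemma 3, the equations $c_1=c_5=c_6=0$ have exactly two solutions:
$$(a_2,b_3,p_3,q_4)=\big(\tfrac13,\,0,\,-\tfrac59,\,\tfrac29\big)\quad\text{or}\quad\big(-1,\,\tfrac43,\,\tfrac79,\,-\tfrac{10}9\big).\tag{9}$$
As in Lemma 3(b), $p_2$ and $q_3$ do not contribute. Lemma 4 with $\kappa=-2$ gives
$$\Psi:=[M_4^3]=60a_2^3+315a_2^2b_3+420a_2b_3^2+\tfrac{315}2b_3^3-10a_2b_3-15b_3^2 .$$
At the two points (9), the triple $(\Psi,\partial_{a_2}\Psi,\partial_{b_3}\Psi)$ equals $(\frac{20}9,20,\frac{95}3)$ and $(-\frac{80}3,\frac{220}3,5)$. Hence $\mathcal D\Psi$ equals $160/27$ and $320/9$, respectively. Neither is zero. ∎

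## 5 Homogeneity tests attaining the limit

We use the weight
$$w(r)=\frac{\log r}{r-1}.\tag{10}$$
For this weight $A(s)=s/\mu(s)$. Thus $\psi=\xi A(s)-s$, and every $b_j$ vanishes.

**Theorem 6.** Let $\rho=1$ and $\mu=(r-1)/(r+1)$. Decompose the triangular discrimination $f(r)=(r-1)^2/(r+1)$ by
$$f_{\rm n}=\frac{4\mu-\mu^2}3,\qquad f_{\rm d}=-\frac{4\mu+\mu^2}3 .$$
With the weight (10), this procedure has critical exponent $6/7$.

*Proof.* We have $\mu=\tanh s$, $A=s\coth s$ and
$$G=\tfrac43\xi\mu-\tfrac13\mu^2-\tfrac13s\psi=\xi s-\tfrac59\xi s^3+\tfrac29s^4+\cdots .$$
This is the first solution in (9), so $c_1=c_5=c_6=0$.

Under $(\xi,s)\mapsto(-\xi,-s)$, the function $N$ is odd and $G$ is even. Hence marked vertices have odd degree and unmarked vertices have even degree. Only classes of even size contribute, so only diagrams with all degrees even occur. Up to rank three, these are $\Gamma_1,\Gamma_4,\Gamma_5,\Gamma_6$.

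To find $c_4$, take $H=\mathbf 1\mathbf 1^T/n$. The formal solution satisfies $\mu(s)=\bar\xi$, and so $T=n\bar\xi^2=\|u\|^2$ identically. As $\Gamma(H)=n^{1-L(\Gamma)}$, we obtain $c_4+c_5+c_6=0$.

All coefficients of rank at most three therefore vanish. Theorem 1(iii), case (II), gives
$$T=\|u\|^2+O_p(d^4/n^3)+o_p(\sqrt d).$$
The error is $o_p(\sqrt d)$ when $d=o(n^{6/7})$. Theorems 1(i) and 5 finish the proof. ∎

**Theorem 7.** Let $\rho\ne1$ and $f_{\rm n}=-f_{\rm d}=f/(r-1)$. Suppose that, as a function of $\ell=\log r$, $f_{\rm n}$ has bounded derivatives of every positive order and
$$f_{\rm n}=\ell+\frac{1-\rho}{4(1+\rho)}\ell^2-\frac{\rho}{3(1+\rho)^2}\ell^3+O(\ell^4).\tag{11}$$
With the weight (10), this procedure has critical exponent $4/5$.

The proof is in Appendix 3. Strictly convex functions $f$ with these properties exist. Indeed, (11) only prescribes $f''(1)=2$ and the next two derivatives at $1$. Take any smooth positive $f''$ with those values that equals $1$ near zero and $r^{-3}$ near infinity. Then $f/(r-1)$ is smooth in $r$ at zero and in $1/r$ at infinity, so its derivatives in $\ell$ are bounded.

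We next return to the choice of $f$ in the test of [7]. Define
$$\Lambda(f)=\frac{f^{(4)}(1)+4f'''(1)+3f''(1)}{f''(1)} .$$

**Corollary 8.** The procedure (2) has critical exponent $4/5$ if $\rho=1$ and $\Lambda(f)=0$. In every other case its critical exponent is $2/3$. If $\rho=1$ and $d=o(n^{4/5})$, then
$$T=\|u\|^2+\Lambda(f)\sum_ih_i^2+o_p(\sqrt d).\tag{12}$$

*Proof.* Here $A=1$ and $G=g+s(\xi-\mu)$, so $a_1=a_2=p_2=p_3=0$.

Let $\rho\ne1$. If $c_2=0$, then $q_3=\gamma/3$ and $c_3=-\gamma^2/6\ne0$. Theorems 1 and 2 therefore give the exponent $2/3$.

Let $\rho=1$, so that $c_2=c_3=0$. Substituting $r=(1+\mu)/(1-\mu)$ shows that the coefficient of $\mu^4$ in $g$ is $\Lambda(f)/3$. Hence $q_4=(\Lambda(f)-1)/3$ and $c_1=\Lambda(f)$. Theorem 1(iii) gives (12). If $c_1=0$, Lemma 3(b) gives $c_6=-2/3$. Theorem 2 supplies the matching breakdown in both cases. ∎

The last step uses only $a_1=a_2=0$. Thus, for equal sample sizes, no decomposition takes Qin's optimal estimator beyond $4/5$.

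**Example 1 (power divergences).** If $f''(r)=r^\alpha$, then $\Lambda(f)=\alpha^2+3\alpha+3>0$. Every power divergence therefore has exponent $2/3$. The Kullback–Leibler divergence has $\Lambda=1$.

**Example 2 (mutual information).** For $\rho=1$, mutual information has $f''(r)\propto1/\{r(1+r)\}$ and $\Lambda=1/2$. Its shift in (12) is half that of the Kullback–Leibler divergence. This is consistent with its more accurate type-I error in the simulations of [7].

**Example 3 (triangular discrimination).** For $f(r)=(r-1)^2/(r+1)$, the derivatives of orders two to four at $1$ are $1,-3/2,3$. Hence $\Lambda=0$, and (2) has exponent $4/5$ when $\rho=1$.

## 6 Conclusion

Within the family considered, the best critical exponent is $6/7$ for equal sample sizes and $4/5$ for unequal ones. In both cases the minimum-variance procedure (2) falls short for every $f$. Below their critical dimensions, the new statistics equal $\|u\|^2+o_p(\sqrt d)$ under $H_0$. They therefore have the same limiting power as the score statistic $\|u\|^2$ against contiguous alternatives.

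The lower bound applies to the $f$-divergence method and not to the testing problem itself. The score statistic is calibrated throughout Assumption 1, and permutation critical values are exact. Our result also leaves open other links for the density ratio, and estimating functions that are not of the form $w(r)\nabla\log r$.

## Appendix 1

### Proof of Theorem 1

We condition on a pooled sample in the event of Assumption 1(c). All constants are uniform over such samples. Note that $|H_{ij}|\le h$, $d\le nh$, and $\|x\|_\infty\le\sqrt h\|x\|$ for $x\in\operatorname{ran}H$.

We use three known facts about $\mathbb P_0$.

- *Hypercontractivity* [13, Chapter 10]. A polynomial $Q$ of degree $k$ satisfies $\|Q\|_{L^q}\le C_{q,k,\rho}\|Q\|_{L^2}$.
- *Matrix Hoeffding inequality* [17]. For symmetric $d\times d$ matrices $W_i$,
$$\mathbb P_0\Big(\Big\|\sum_i\xi_iW_i\Big\|>t\Big)\le2d\exp\Big\{-ct^2\Big/\Big\|\sum_i W_i^2\Big\|\Big\}.$$
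- *Quadratic forms* [4]. If $W$ is symmetric with zero diagonal and $\|W\|/\|W\|_F\to0$, then $\xi^TW\xi/(\sqrt2\|W\|_F)\to N(0,1)$.

**Lemma 9.** An event of $\mathbb P_0$-probability $O(n^{-2})$ has true probability $o(1)$. For nonnegative polynomials $Q$ of bounded degree, $\mathbb EQ\le C\,\mathbb E_0Q$ for large $n$.

*Proof.* The conditioning event has probability at least $cn^{-1/2}$, which gives the first claim.

Let $Z_n=n^{-1/2}\sum_i\xi_i$. By symmetrization, $\mathbb E_0[Q\mid Z_n]=q(Z_n)$ for a polynomial $q$ of no larger degree. The coefficients of $q$ are bounded by $C\,\mathbb E_0|q(Z_n)|$. Otherwise, normalization, the central limit theorem and Fatou's lemma would produce a nonzero polynomial that vanishes almost surely under $N(0,1)$. Finally, $\mathbb EQ=q(0)$ and $\mathbb E_0|q(Z_n)|=\mathbb E_0Q$. ∎

Thus polynomial second-moment bounds under $\mathbb P_0$ give the same $O_p$ bounds under the true law.

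The next proof adapts the method of Mingo and Speicher [11], who read a graph sum as a composition of operators. Small leverages yield a factor $h$ for each independent cycle.

**Lemma 10.** Let $\Gamma$ be a connected multigraph of cycle rank $L$. In the sum $\Gamma(H)$, allow vertex weights bounded by one.

(a) If $\Gamma$ has no bridge, the sum with one index fixed is at most $h^L$ in absolute value.

(b) Let $v\ne v'$, and suppose that adding an edge $vv'$ makes $\Gamma$ bridgeless. Then the matrix obtained by fixing the indices at $v$ and $v'$ has operator norm at most $h^L$.

(c) Under (I), for any $\Gamma$, the sum of absolute values with one index fixed is at most $Ch^L$.

*Proof.* For (c), bound the $L$ edges outside a spanning tree by $h$, and sum over the tree from its leaves.

Write $H_{ij}=y_i^Ty_j$ with $y_i\in\mathbb R^d$. Let $V_k$ map the $i$th unit vector to $y_i^{\otimes k}$. Then $V_k^TV_k=(H_{ij}^k)$, and Schur's inequality for entrywise products gives $\|V_k\|\le h^{(k-1)/2}$.

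Consider a connected loopless graph with no cut vertex, and an edge $vv'$ in it. By [10], its vertices can be ordered from $v$ to $v'$ so that every other vertex has both an earlier and a later neighbor. Orient the edges forward. The graph sum is then a composition of tensor maps. A vertex with weight $c$, with $k\ge1$ incoming and $l\ge1$ outgoing edges, applies $V_l\operatorname{diag}(c)V_k^T$ to the corresponding tensor factors. This map has norm at most $h^{(k+l-2)/2}$.

For (a) in such a graph, fix the index $i$ at $v$ and regard the edge $vv'$ as leaving $v'$. Each edge at $v$ is paired with $y_i$, at total cost $h^{\deg(v)/2}$. The exponents sum to $1+\sum_x(\deg x-2)/2=L$. A single loop also satisfies (a). For a general bridgeless graph, sum out end blocks away from the fixed vertex one at a time. Each becomes a weight at its cut vertex.

For (b), use (a) to absorb all blocks of the enlarged graph except the one containing the new edge. Order that block and delete the new edge. Unit test vectors at $v$ and $v'$ cost $h^{(\deg v-1)/2}$ and $h^{(\deg v'-1)/2}$. The exponents again sum to $L$. ∎

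Leaving the root index free turns a tree into a random vector.

**Lemma 11.** Let $Y$ be such a vector, with $k$ marks. Then
$$\|\mathbb E_0Y\|_\infty\le Ch^{\lceil k/2\rceil},\qquad\|\operatorname{Cov}_0Y\|\le Ch^{k-1}\tag{13}$$
for the trees arising from (3) and (5), under either (I) or (II). Without (I) or (II), the same bounds hold for
$$Y=\xi^\iota u^j\{H(\xi u-\mathbf h)\}^l,\qquad\iota\in\{0,1\},\quad k=\iota+j+2l.\tag{14}$$

*Proof.* The graphs in the mean have rank at least $k/2$. The covariance is a sum over partitions that connect two copies of the tree, and those graphs have rank at least $k-1$. Under (I), apply Lemma 10(c).

In the other cases, join the two roots by an extra edge if they are not merged. This edge is not a bridge. A tree edge can be a bridge only if the marks below it form a union of classes.

Under (II) this is impossible: $N$ is odd, so the number of these marks is odd, whereas all contributing classes have even size. For (14), such a union would be a singleton or the two marks of one factor $H(\xi u-\mathbf h)$. Singletons contribute zero, and subtracting $\mathbf h$ removes exactly the partitions in which those two marks form a class. Lemma 10(a) and (b) now give (13). When the roots are merged, the contribution to the covariance is diagonal and (a) applies. ∎

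For a bounded deterministic vector $c$, (13) implies
$$\mathbb E_0\|H(cY)\|^2\le C(nh^k+dh^{k-1})\le Cnh^k.\tag{15}$$

**Lemma 12.** There is $c_0>0$ such that the following holds with probability tending to one. If $\tilde s\in\operatorname{ran}H$ and
$$\|\tilde s\|_\infty+2\sqrt h\,\|H\psi(\xi,\tilde s)\|<c_0,$$
then the selected root exists and satisfies $\|s-\tilde s\|\le2\|H\psi(\xi,\tilde s)\|$.

*Proof.* The matrix Hoeffding inequality with $W_i=y_iy_i^T$, and Lemma 9, give $\|H\operatorname{diag}(\xi)H\|\le C\sqrt{h\log n}$ with probability tending to one. Also $\partial_s\psi=-1+a_1\xi+O(|s|)$. So on $\operatorname{ran}H\cap\{\|s\|_\infty\le c_0\}$, the map $H\psi$ is the gradient of a function with Hessian at most $-I/2$. This function has exactly one stationary point in that set, within the stated distance of $\tilde s$. Every other root has a larger sup norm. ∎

*Proof of (i).* Draw $\xi'$ from $\mathbb P_0$. The diagonal part of $\xi'^TH\xi'$ has mean $d$ and variance $O(dh)$. The off-diagonal part of $H$ has norm at most one and squared Frobenius norm $d-\sum_ih_i^2\sim d$. Thus the assertion holds for $\xi'$.

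Obtain $\xi$ by changing the labels of a uniformly chosen subset of the over-represented class. This subset has size $O_p(\sqrt n)$. Put $\Delta=\xi-\xi'$ and $\bar H=H-\mathbf 1\mathbf 1^T/n$. Then $\|u\|^2=\xi^T\bar H\xi$ and $\xi'^T\bar H\xi'=\xi'^TH\xi'+O_p(1)$. By exchangeability,
$$\mathbb E\,\Delta^T\bar H\Delta\le\frac{d}{n-1}\,\mathbb E\|\Delta\|^2=O(d/\sqrt n).$$

Given $\xi'$, the term $\Delta^T\bar H\xi'$ is a constant times a simple random sample sum from the entries of $\bar H\xi'$ in that class. The indicator of the class is affine in $\xi'$. Hence both the sum and the sum of squares of these entries are $O(\|\bar H\xi'\|^2)=O_p(d)$. The conditional mean and variance are therefore $O_p(d/\sqrt n)$. All the differences are $o_p(\sqrt d)$.

*Proof of (ii).* We have $\|u\|_\infty=o_p(1)$ and $\sum_iu_i^4=O_p(nh^2)$. Both $N(\xi,u)$ and $\partial_yF(\xi,u,u)$ have the form $c\,\xi u+O(u^2)$. By (15), their projections by $H$ have squared norm $O_p(nh^2)$.

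Since $nh^3\to0$, Lemma 12 applies with $\tilde s=u$ and gives $\|s-u\|^2=O_p(nh^2)$. Taylor's formula in (6) then yields $T=\|u\|^2+T^{(3)}+O_p(nh^2)$. By Lemma 11, $T^{(3)}$ has mean and variance $O(nh^2)$ under $\mathbb P_0$. Finally, $nh^2=o(\sqrt d)$.

*Proof of (iii).* Each $s^{(k)}$ is a finite sum of vectors $HY$ with $k$ marks. By (13), its coordinates have variance $O(h^k)$. Their means are $O(h^{k/2})$ under (I) and zero under (II). Since $h\le Kn^{-\varepsilon}$, hypercontractivity and Lemma 9 give $\|s^{(k)}\|_\infty\le h^{k/3}$ with probability tending to one.

Put $\tilde s=\sum_{k\le k_0}s^{(k)}$. Taylor's formula and (3) give $\|H\psi(\xi,\tilde s)\|\le C\sqrt n\,h^{k_0/3}$. This is $O(n^{-2})$ for a sufficiently large fixed $k_0\ge2L$. By Lemma 12,
$$T=\|u\|^2+\sum_{k=3}^{k_0}T^{(k)}+o_p(1).$$
By (13), each $T^{(k)}$ in this sum has $\mathbb P_0$-variance $O(nh^2)=o(d)$. By Lemma 9, it equals $\mathbb E_0T^{(k)}+o_p(\sqrt d)$. The proof of Lemma 11 bounds each graph of rank greater than $L$ in these means by $Cnh^{L+1}$. ∎

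## Appendix 2

### Proof of Theorem 2

We may assume that $L$ is the least rank with a nonzero coefficient. For a law $\nu$ on $\mathbb R^{d_0}$ and independent $Z_v\sim\nu$, define
$$\Gamma(\nu)=\mathrm E\prod_{vv'\in E(\Gamma)}Z_v^TZ_{v'},\qquad c(\nu)=\sum_{L(\Gamma)=L}c_\Gamma\Gamma(\nu).$$

We first choose $\nu$. Take $d_0=3L-3$, which bounds the number of edges of a diagram of rank $L$. Expand each inner product by assigning a coordinate to its edge. This writes $\Gamma(\nu)$ as a polynomial in the moments of $\nu$ of orders $3,\dots,2L$. A monomial that comes from an injective assignment determines $\Gamma$ up to isomorphism. Hence these polynomials are linearly independent.

Let $\nu$ have density $1+Q$ relative to the uniform law on $[-\sqrt3,\sqrt3]^{d_0}$. Here $Q$ is a small combination of product Legendre polynomials of total degrees $3,\dots,2L$. Then $\nu$ has mean zero and covariance $I$, and its moments of those orders range over an open set. We can therefore fix $\nu$ with $c(\nu)\ne0$.

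Next we define the model. Let $J=\lceil(d-1)/d_0\rceil$. An observation is a pair $(j,z)$ with $j\in\{0,\dots,J\}$ and $z\in\mathbb R^{d_0}$. The features are the first $d$ coordinates of
$$\big(1,\ z\,1\{j=1\},\ \dots,\ z\,1\{j=J\}\big).$$
Under $\mathsf P_\tau$, $z$ has law $\nu$ and is independent of $j$. Each *cell* $j\ge1$ has probability $\tau/J$, and $j=0$ has probability $1-\tau$. Fix $\tau\in(0,1)$ and put $\lambda=\tau n/J$.

The number $\lambda$ grows at least as fast as a power of $n$. By Bernstein's inequality and a union bound,
$$\lambda^{-1}\sum_{i\text{ in a cell}}z_i^{\otimes k}=\mathrm EZ^{\otimes k}+o_p(1),\qquad0\le k\le2L,$$
uniformly over cells. Let $H'$ be the projection for the features without the constant. Within a complete cell, $H'_{il}=\lambda^{-1}\{z_i^Tz_l+o_p(1)\}$. Entries in the last cell are $O(1/\lambda)$, and all entries outside the cells vanish. Thus, for $L(\Gamma)=L$,
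$$\Gamma(H')=\tau n\lambda^{-L}\{\Gamma(\nu)+o_p(1)\}.$$

Since $\mathrm EZ=0$, we have $\|H'\mathbf 1\|_\infty=o_p(1)$. The matrix $H-H'$ is the projection onto $(I-H')\mathbf 1$, so its entries are at most $2/n$ in absolute value with probability tending to one. In particular, Assumption 1(c) and condition (I) hold.

To compare $\Gamma(H)$ with $\Gamma(H')$, consider a term in which $k\ge1$ edges carry $H-H'$. Delete those edges. Suppose that $v_0$ isolated vertices and $v_1$ components with edges remain, and put $l=k-v_0-v_1+1\ge0$. An isolated vertex contributes $n$. A component of rank $L'$ contributes at most $C\tau n\lambda^{-L'}$, and these ranks sum to $L-l$. The term is therefore at most
$$C\tau^{v_1}n\lambda^{-L}(\lambda/n)^l,$$
where $C$ does not depend on $\tau$.

If $l\ge1$, the term is negligible because $\lambda/n\to0$. If $l=0$, the deleted edges form a tree on the components. Its leaves are not isolated vertices, since all degrees in $\Gamma$ are at least three. Hence $v_1\ge2$.

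Put $\Delta_n=J^Ln^{1-L}$. The hypothesis on $d$ gives $\Delta_n\ge c\sqrt d$ for large $n$. Theorem 1(iii) now yields
$$T-\|u\|^2=\tau^{1-L}\Delta_n\{c(\nu)+O(\tau)+o_p(1)\}.$$
Compare $\mathsf P_\tau$ and $\mathsf P_{\tau/5}$ at
$$t_n=d+2c(\nu)\tau^{1-L}\Delta_n .$$
For small $\tau$, with probability tending to one, the two shifts lie on opposite sides of $t_n-d$, each at distance at least $|c(\nu)|\tau^{1-L}\Delta_n/2$. By taking $\tau$ small, we make this distance an arbitrarily large multiple of $\sqrt d$. Theorem 1(i) completes the proof. ∎

## Appendix 3

### Proof of Theorem 7

By Theorems 1(i) and 5, it suffices to prove
$$T=\|u\|^2+O_p\big(nh^3+\sqrt{nh^2}\big).\tag{16}$$
Theorem 1(iii) does not apply here, and individual fitted values can have a large bias. We expand around that bias.

We have $\psi=\xi A(s)-s$ and $G=\xi B(s)$. Both $A$ and $B$ have bounded derivatives of every positive order. With $a=-\gamma/2$,
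$$A(s)=1+as+\tfrac13(1+a^2)s^2+\cdots,\qquad B(s)=s-\tfrac a2s^2-\tfrac13s^3+\cdots .$$
In (6), $F=\xi F_0$, where $F_0(x,y)=x\{A(y)-1\}+B(y)-y$. Put
$$\beta=aH\mathbf h,\qquad v=aH(\xi u-\mathbf h),\qquad\tilde s=\beta+u+v .$$
The vector $\beta$ is deterministic, with $\|\beta\|^2\le Cnh^2$. By Lemma 11 and hypercontractivity, $\|u_i\|_{L^q}\le C\sqrt h$ and $\|v_i\|_{L^q}\le Ch$ under $\mathbb P_0$, for each fixed $q$.

*Step 1: residual and gradient.* Let $U(x,y)=U_0(y)+xU_1(y)$, where $U_0,U_1$ have bounded derivatives of positive order. Suppose that $U_0(0)=0$ and $U_0'(0)+U_1(0)=0$. Taylor's formula gives
$$U(u,\tilde s)=U_0(\beta)+(U_0'+U_1)(\beta)\,u+c\,v+c'u^2+O(|uv|+v^2+|u|^3+|v|^3),$$
with bounded deterministic vectors $c,c'$.

Multiply by $\xi$ and apply $H$. The first two terms have mean squared norm at most $Ch\|\beta\|^2$. The next two have mean squared norm $O(nh^3)$ by (15). So does the remainder, by the coordinate bounds. Taking $U=A(y)-1-ax$ and $U=\partial_yF_0$, we obtain
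$$\|H\psi(\xi,\tilde s)\|^2+\|H\{\xi\,\partial_yF_0(u,\tilde s)\}\|^2=O_p(nh^3).\tag{17}$$

*Step 2: location of the root.* We use a chaining argument of the kind used by Gajjar et al. [5] for nonlinear subspace embeddings. Fix $R>0$ and let $\mathcal B=\{x\in\operatorname{ran}H:\|x\|\le R\}$. Define
$$Z(x)=\sum_i\xi_ix_i\{A(\beta_i+x_i)-A(\beta_i)\}.$$
The derivative of the $i$th summand is $O(|x_i|)$. Hence, under $\mathbb P_0$, $Z$ has sub-Gaussian increments on $\mathcal B$ for the metric $CR\|x-x'\|_\infty$.

Let $\mathcal N(t)$ be the covering number of $\mathcal B$ in the sup norm. The dual Sudakov inequality [9, Section 3.3] states that $t\sqrt{\log\mathcal N(t)}\le CR\,\mathrm E\|H\mathbf g\|_\infty$, where $\mathbf g$ is standard Gaussian. Combined with the volume bound, it gives
$$\log\mathcal N(tR\sqrt h)\le C\min\{t^{-2}\log n,\ d\log(3/t)\},\qquad0<t\le1 .$$
Dudley's inequality [18, Theorem 8.1.6] states that, with probability at least $1-2e^{-y^2}$, the oscillation of $Z$ is at most a constant times the sum of the entropy integral and $y$ times the diameter. Consequently,
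$$\sup_{\mathcal B}|Z|\le CR^2\sqrt h\,(\log n)^{3/2}$$
outside an event of $\mathbb P_0$-probability $O(n^{-2})$.

Replacing $\beta$ by $\tilde s$ in $Z$ changes it by at most $C\|u+v\|_\infty R^2=o_p(R^2)$. Therefore, uniformly over $x\in\operatorname{ran}H$ with $\|x\|=R$,
$$x^T\psi(\xi,\tilde s+x)\le R\,\|H\psi(\xi,\tilde s)\|-R^2+o_p(R^2).$$
Take $R=M\sqrt{nh^3}$. By (17), the right side is negative with probability arbitrarily close to one when $M$ and $n$ are large. The function whose gradient is $H\psi$ then attains its maximum over $\tilde s+\mathcal B$ in the interior, which gives a root. The root is unique, because $w(r)$ and $-rw(r)$ are strictly decreasing for (10). Thus $\|s-\tilde s\|^2=O_p(nh^3)$.

The derivative $\partial_y^2F_0(u_i,y)$ is bounded when $\|u\|_\infty\le1$. By (6), (17) and Taylor's formula,
$$T=\|u\|^2+\sum_i\xi_iF_0(u_i,\tilde s_i)+O_p(nh^3).$$

*Step 3: cancellation.* Expand
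$$F_0(u,\beta+u+v)=\sum_{j+2l\le5}C_{jl}(\beta)u^jv^l+\text{remainder}.$$
The absolute values of the remainder sum to $O_p(nh^3)$. We have $C_{00}(y)=B(y)-y=O(|y|)$ and
$$C_{10}(y)=A(y)+B'(y)-2=O(\min\{|y|,y^2\}).$$
All other $C_{jl}$ are bounded and Lipschitz. By Lemma 11, each sum $\sum_iC_{jl}(\beta_i)\xi_iu_i^jv_i^l$ has $\mathbb P_0$-variance $O(nh^2)$.

It remains to bound the means. The term $(j,l)=(0,0)$ has mean zero. The term $(1,0)$ has mean $\sum_ih_iC_{10}(\beta_i)=O(nh^3)$. Terms with $j+2l\ge4$ have mean $O(nh^3)$ by (13).

For $j+2l\in\{2,3\}$, the coordinate means are $O(h^2)$. Replacing $C_{jl}(\beta_i)$ by $C_{jl}(0)$ therefore costs at most $Ch^2\sum_i|\beta_i|=O(nh^3)$. At zero,
$$C_{01}=C_{11}=0,\qquad C_{20}=a/2,\qquad C_{30}=a^2/3 .$$
Since $\mathbb E_0\xi_iu_i^2=-2ah_i^2$ and $\mathbb E_0\xi_iu_i^3=3h_i^2+\kappa h_i^3$, the terms in $h_i^2$ cancel. The total mean is $O(nh^3)$, and Lemma 9 gives (16). ∎
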